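# KNOWLEDGE GRAPH EMBEDDING: COMPLETABLE HEREDITARY CLASSES AND NEARLY TIGHT DIMENSION BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalization bounds for knowledge graph embedding are useful only if a small embedding exists. We ask whether this follows from the graphs being completable at all. We consider classes of knowledge graphs that are closed under deleting objects and relations, with triples missing completely at random at a fixed rate. Given a regular bound on the error of some completion method, we determine, up to polylogarithmic factors, how many bits per vector an embedding needs in the worst case over such classes. The scoring function may depend on the class and need not be efficiently computable. For graphs with $n$ objects and $m\le n$ relations, and an error that is nearly linear in the number of objects and relations, the answer is $\sqrt{nm}$. For general polynomial error bounds it has five regimes. The maximum-likelihood learner can use the resulting scoring function, and the lower bound also holds for approximate embeddings.

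## 1 INTRODUCTION

Embedding methods complete a knowledge graph by fitting one vector to each object and each relation, and then scoring a triple from its three vectors. Anonymous (n.d.) bounded the error of these methods when triples are missing completely at random. That bound has an estimation term, which grows with the dimension, and an approximation term, which measures how well the best embedding fits the true graph. Whether both terms can be small was left aside. Full expressiveness results (Trouillon et al., 2017; Kazemi & Poole, 2018) do not settle this. For $n$ objects and $m$ relations they need dimension $nm$ in general, and then there are at least as many parameters as possible triples.

We study the missing implication. Suppose that the graphs of a domain can be completed by *some* method, which may use rules, paths or exhaustive search. Must they have small embeddings, and how small?

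We model a domain by a *hereditary* class, one that is closed under renaming and deleting objects and relations. Suppose that some method makes at most $E(s,q)$ errors in expectation on the members with $s$ objects and $q$ relations. We show that the relevant quantity is

$$
B_E(n,m)=\min\left\{nm,\ \min_{1\le s\le n,\ 1\le q\le m}\ \max\left\{E(s,q),\ sq,\ \frac{nm\,E(s,q)}{s^2q}\right\}\right\},\tag{1}
$$

where $s$ and $q$ are integers.

**Main Technical Contributions** Let $m\le n$, and let $E$ satisfy the regularity conditions of Definition 3.

- Every such class has a scoring function that represents all its graphs exactly with $O(B_E\log^6n)$ bits per vector (Theorem 3). With this scoring function, the maximum-likelihood embedding makes $O(nB_E\log^6 n)$ errors in expectation (Theorem 4).
- Some hereditary class can be completed with $O(E(s,q)+(s+q)\log n)$ errors, although every scoring function with $cB_E$ bits per vector is wrong on $nB_E/8$ triples of one of its graphs, however the vectors are chosen (Theorem 5). Here $c>0$ is a constant and $n$ is large. The same obstacle applies to Lipschitz models on bounded domains if a margin is required (Corollary 6).
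- For the error bound $(s+q)^a$, the worst-case number of bits is, up to polylogarithmic factors (Theorem 7),

$$
\Gamma_a(n,m)=\begin{cases}
\max\left\{n^{a/2},\ (nm^{2-a})^{1/(3-a)},\ (nm)^{2/(5-a)}\right\}, & 1\le a\le 2,\\[4pt]
\max\left\{nm^{a-2},\ (nm)^{a/3}\right\}, & 2\le a\le 3.
\end{cases}\tag{2}
$$

In particular $\Gamma_1=\sqrt{nm}$, the square root of the dimension used for full expressiveness. This saving requires a scoring function adapted to the class. One that is fixed in advance can need $\Omega(n^{1-\eta}m)$ bits, for any $\eta>0$ (Proposition 8). Our scoring functions are existential, and we make no claims about running time.

## 2 PRELIMINARIES

### 2.1 KNOWLEDGE GRAPHS

A knowledge graph consists of nonempty finite sets $\mathcal O$ of objects and $\mathcal R$ of relations, and a set $\mathcal G\subseteq\mathcal O\times\mathcal R\times\mathcal O$ of triples. Its *size* is $(|\mathcal O|,|\mathcal R|)$. For nonempty $\mathcal O'\subseteq\mathcal O$ and $\mathcal R'\subseteq\mathcal R$, the *restriction* $\mathcal G[\mathcal O',\mathcal R']$ keeps the triples in $\mathcal O'\times\mathcal R'\times\mathcal O'$. A class $\mathcal C$ is *hereditary* if it is closed under restriction and under renaming of objects and of relations. We write $\mathcal C(n,m)$ for its members on a fixed set of $n$ objects and a fixed set of $m$ relations.

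### 2.2 KNOWLEDGE GRAPH EMBEDDING

An embedding $\mathbb X$ assigns a vector from a set $\mathcal X$ to every object and relation. A triple receives the score $\psi(\mathbf x_h,\mathbf x_r,\mathbf x_t)$, which is compared with a threshold. One real coordinate can hold unlimited information, so we measure vectors in bits. Real vectors are treated in Corollary 6.

**Definition 1** (Decoder). *A $b$-bit decoder is a map $\Phi:(\{0,1\}^b)^3\to\{0,1\}$. For an embedding $\mathbb X$ with values in $\{0,1\}^b$, let $\Phi(\mathbb X)=\{(h,r,t):\Phi(\mathbf x_h,\mathbf x_r,\mathbf x_t)=1\}$. The decoder* represents *$\mathcal C(n,m)$ if every member equals $\Phi(\mathbb X)$ for some $\mathbb X$.*

The decoder may depend on $\mathcal C$, $n$ and $m$, but not on the individual graph. Objects and relations have the same budget $b$. Trainable weights that are shared by all triples can be appended to every vector, and then count toward $b$.

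**Note on notation.** We assume $n\ge2$ and $1\le m\le n$ throughout. We write $\triangle$ for symmetric difference and $\log$ for the binary logarithm. Constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on the parameter $\delta$ below unless a subscript says otherwise. The value of $C$ may change from line to line.

## 3 LEARNING SETTING

We use the setting of Anonymous (n.d.). Fix $\delta\in(0,1)$. The observed graph $\widehat{\mathcal G}$ is obtained by deleting each triple of the ground truth $\mathcal G^*$ independently with probability $\delta$. A *completion method* $\mathcal A$ is any map, possibly randomized, that receives $\mathcal O$, $\mathcal R$ and $\widehat{\mathcal G}$ and returns a set of triples.

**Definition 2** (Completable class). *A class is* $F$-completable *if some method satisfies $\mathbb E|\mathcal A(\widehat{\mathcal G})\triangle\mathcal G^*|\le F(s,q)$ for every size $(s,q)$ and every member $\mathcal G^*$ of that size.*

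**Definition 3** (Regular bound). *A function $E(s,q)$ is* regular *if it is nondecreasing in both arguments, $E(s,q)\ge s+q$, and*

$$E(i,q)/i\le E(s,q)/s+q\qquad\text{for all } i\le s.$$

The last condition says that the permitted error per object does not decrease with the number of objects, up to an additive $q$. The functions $s+q$, $2sq$ and $s^{a-1}(s+q)$ with $1\le a\le3$ are regular. For every regular $E$,

$$m\le\sqrt{nm}\le B_E(n,m)\le nm,\tag{3}$$

because the product of the last two terms in the maximum in (1) is at least $nm$.

**Example 1.** *Call a graph* tail-blind *if the truth of $(h,r,t)$ depends only on $h$ and $r$. These graphs form a hereditary class with $2^{sq}$ members of size $(s,q)$. Predict $(h,r,t)$ whenever some $(h,r,t')$ is observed. This makes at most $s^2q\,\delta^s=O(q)$ errors in expectation. A class can thus be easy to complete and still carry a lot of information.*

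## 4 INTUITION AND SKETCH OF THE ARGUMENT

For the upper bound, choose about $s$ objects and $q$ relations at random and call them *anchors*. To predict $(h,r,t)$, run the completion method on the small graph spanned by the anchors and $h,r,t$. By symmetry, it errs with probability about $E(s,q)/(s^2q)$. Each object lies in about $nm$ triples, so a list of the errors involving it has the length of the third term in (1). The graph on the anchors must be stored too, which accounts for the first two terms.

Two difficulties remain. First, the small graph contains triples such as $(h,r,o)$ with $o$ an anchor. These are too many to store, so we predict them recursively from shorter lists of anchors. Second, symmetry bounds only the average list length. We therefore repeat the construction, with fresh anchors, on the objects whose lists are too long.

For the lower bound, we take about $2^{cB_E}$ random graphs, which is too many for any short decoder to fit. Each consists of random bits on a common set of positions of density $B_E/(nm)$, added modulo 2 to a random tail-blind graph. The tail-blind part acts as an error-correcting encoding of the graph's index.

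Every restriction of these graphs must be completable. For each size $(s,q)$, one of the three terms in (1) is at least $B_E$, and each term provides a different reason:

1. If $E(s,q)\ge B_E$, the error budget pays for learning the index.
2. If $sq\ge B_E$, the tail-blind part narrows the index down to a short list.
3. Otherwise the restriction contains so few random positions that we can afford to get them all wrong.

## 5 PREDICTING TRIPLES FROM ANCHORS

A *cell* is a pair $\{(h,r,t),(t,r,h)\}$ with $h\ne t$. Its *content* in a graph is its intersection with that graph. Triples $(h,r,h)$ are *loops*.

In this section $\mathcal C$ is hereditary, $E$ is regular and $A\ge1$. We assume that $\mathcal C$ is $AE$-completable at all sizes $(i,j)$ with $i\le n$ and $j\le m$.

**Lemma 1.** *There is a deterministic rule that predicts the content of a cell from the object set, the relation set and all triples outside the cell, and that is wrong on at most $2A\delta^{-2}E(i,j)$ cells of any member of $\mathcal C$ of size $(i,j)$, for $i\le n$ and $j\le m$.*

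Fix integers $2\le s\le n$ and $1\le q\le m$. Let $\mathcal G\in\mathcal C$ have size $(n',m')$, where $s\le n'\le n$ and $q\le m'\le m$. Order its objects and its relations.

The object in position $p$ has *rank* $\min\{p+1,s\}$, and the relation in position $p$ has rank $\min\{p,q\}$. The first $s-2$ objects and the first $q-1$ relations are the *anchors*. The two lists of anchors determine all ranks.

A cell with objects $h,t$ and relation $r$ has rank $(i,j)$, where $i$ is the smaller of the ranks of $h$ and $t$, and $j$ is the rank of $r$. Its *context* is the restriction of $\mathcal G$ to

- $h$, $t$ and the objects of rank less than $i$, and
- $r$ and the relations of rank less than $j$.

The context has size $(i,j)$. The cell is a *mistake* if the rule of Lemma 1, applied within the context, predicts it incorrectly.

**Lemma 2.** *(a) Every other cell in the context of a cell of rank $(i,j)$ has a rank $(i',j')$ with $i'+j'<i+j$. Hence the anchor lists, the loops and the mistakes with their contents determine $\mathcal G$.*

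*(b) There are orders for which the number of mistakes is at most*

$$CA\log^2n\cdot n'm'\left(1+\frac{n'E(s,q)}{s^2q}\right).$$

## 6 FROM COMPLETION TO EMBEDDING

The next theorem is our main positive result.

**Theorem 3.** *Let $E$ be regular and $A\ge1$. Let $\mathcal C$ be hereditary and $AE$-completable at all sizes up to $(n,m)$. Then $\mathcal C(n,m)$ is represented by a decoder with $O(A\,B_E(n,m)\log^6n)$ bits.*

**Remark 1.** *The proof does not use closure under renaming. The class may therefore be defined by constraints that mention particular relations or objects, provided that it is closed under restriction.*

A decoder yields a model of the kind studied by Anonymous (n.d.). For a scoring function $\psi$, let $P_{\mathbb X}$ be the distribution that includes each triple independently with probability $\sigma(\psi(\mathbf x_h,\mathbf x_r,\mathbf x_t))$, where $\sigma$ is the logistic function. Maximizing $P_{\mathbb X}(\widehat{\mathcal G})$ over $\mathbb X$ is the same as minimizing log-loss.

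Given a $b$-bit decoder $\Phi$, put $\mathcal X=\{0,1\}^b\subseteq\mathbb R^b$ and define $\psi$ by

$$\sigma(\psi)=1-\delta\ \text{ where }\Phi=1,\qquad \sigma(\psi)=\frac{1-\delta}{16n^2m}\ \text{ where }\Phi=0.$$

This function is bounded by $O(\log n)$, so it is $O(\log n)$-Lipschitz on $\mathcal X$.

**Theorem 4.** *Let $\Phi$ be a $b$-bit decoder that represents $\mathcal C(n,m)$, and let $\mathcal G^*\in\mathcal C(n,m)$. Take any maximum-likelihood embedding for this $\psi$, and predict the triples whose probability is at least $(1-\delta)/2$. The expected number of errors is at most $4(b(n+m)+2)/(1-\delta)$. Under the assumptions of Theorem 3, it is therefore $O(A\,nB_E(n,m)\log^6n)$ for a suitable $\Phi$.*

## 7 A NEARLY MATCHING LOWER BOUND

A decoder *misses* a graph $\mathcal G$ *by* $z$ if $|\Phi(\mathbb X)\triangle\mathcal G|\ge z$ for every embedding $\mathbb X$.

**Theorem 5.** *There are $c>0$ and $n_0$, depending only on $\delta$, such that the following holds for every regular $E$. Write $B=B_E(n,m)$.*

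*(a) For all $n\ge n_0$ and $m\le n$ there is a hereditary class $\mathcal C$ that is $O(E(s,q)+(s+q)\log n)$-completable, such that every decoder with at most $cB$ bits misses some member of $\mathcal C(n,m)$ by $nB/8$.*

*(b) For every $\eta\in(0,1)$, a single hereditary class has this last property for all sufficiently large $n$ and all $m\le n$ with $B\le n^{1-\eta}m$. This class is $O_\eta(E(s,q)+(s+q)\log(s+q))$-completable.*

Take $A=C\log n$ in Theorem 3. It follows that, among hereditary classes that are $(C\log n)E$-completable, the worst-case number of bits lies between $cB$ and $O(B\log^7n)$.

We now turn to real vectors. Let $\mathcal X\subseteq\mathbb R^d$ have diameter at most $D$. Suppose that $\psi$ changes by at most $K>0$ times the sum of the distances moved by its three arguments. Given a threshold $\vartheta$ and a margin $\gamma>0$, call a triple *settled* if it is true with score at least $\vartheta+\gamma$, or false with score at most $\vartheta-\gamma$.

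**Corollary 6.** *Let $\mathcal C$, $n$ and $m$ be as in Theorem 5, and suppose that $d\log(1+8KD/\gamma)\le cB-1$. For every $\vartheta$, some $\mathcal G^*\in\mathcal C(n,m)$ has at least $nB/8$ unsettled triples under every embedding.*

*If the inequality holds for $\gamma=\ln(3/2)$, then for some $\mathcal G^*\in\mathcal C(n,m)$ the distribution $P$ of $\widehat{\mathcal G}$ satisfies $KL(P\|P_{\mathbb X})\ge(1-\delta)^2nB/64$ for every $\mathbb X$.*

This divergence, minimized over $\mathbb X$, is the approximation term of Anonymous (n.d.).

## 8 POLYNOMIAL ERROR BOUNDS

Evaluating (1) gives the five regimes in (2).

**Theorem 7.** *Let $1\le a\le3$ and $A\ge1$.*

*(a) If $\mathcal C$ is hereditary and $A(s+q)^a$-completable, then $\mathcal C(n,m)$ is represented by a decoder with $O(A\,\Gamma_a(n,m)\log^6n)$ bits.*

*(b) For all large $n$ and all $m\le n$, there is a hereditary $O((s+q)^a+(s+q)\log n)$-completable class such that every decoder with at most $c\Gamma_a$ bits misses some member of size $(n,m)$ by $n\Gamma_a/8$.*

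*(c) If $a<2$, one class serves in (b) for all large $n$ and all $m\le n$. If $2\le a<3$ and $\kappa>0$, one class serves for all large $n$ and all $n^\kappa\le m\le n$. These classes are $O_{a,\kappa}((s+q)^a+(s+q)\log(s+q))$-completable.*

**Example 2.** *For $a=3/2$ the number of bits is, up to polylogarithmic factors,*

- *$n^{3/4}$ for $m\le n^{1/4}$,*
- *$n^{2/3}m^{1/3}$ for $n^{1/4}\le m\le n^{2/5}$,*
- *$(nm)^{4/7}$ for $n^{2/5}\le m\le n$.*

*Thus the first $n^{1/4}$ relations cost essentially no more than a single relation.*

## 9 WHAT THIS MEANS FOR EXISTING METHODS

TransE (Bordes et al., 2013), ComplEx and SimplE fix their scoring functions independently of the domain. At finite precision, no such choice achieves the bound of Theorem 3 for all classes.

**Proposition 8.** *Let $\eta\in(0,1)$. For every $m\le n$, let a decoder $\Phi_{n,m}$ with at most $n^{1-\eta}m/32$ bits be given. Then there is a hereditary $O_\eta((s+q)\log(s+q))$-completable class such that, for all large $n$ and all $m\le n$, the decoder $\Phi_{n,m}$ misses some member of size $(n,m)$ by $n^{2-\eta}m/8$.*

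For classes with nearly linear error, the worst case is therefore almost $nm$ bits when the scoring function is chosen before the class. It is about $\sqrt{nm}$ bits when the scoring function is chosen after the class.

Our lower bounds concern embeddings with few bits. They do not say that larger embeddings must predict badly. They do limit any guarantee that adds the number of stored bits to the number of triples misrepresented by the best embedding. For the classes of Theorem 5, this sum is $\Omega(nB_E)$ on some graph, whatever the decoder.

## 10 RELATED WORK

Anonymous (n.d.) supplies our learning setting and the maximum-likelihood model. Lee et al. (2024) prove PAC-Bayesian bounds for knowledge graph representation learning. These works bound the error of a given model, whereas we ask whether a good model exists. Badreddine et al. (2025) study dimension limits for models with a linear output layer. Anchor objects are used in practice to reduce the number of parameters, for instance in NodePiece (Galkin et al., 2022).

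The closest theoretical work concerns adjacency labeling (Kannan et al., 1992), which is essentially Definition 1 for a single relation. There the hypothesis is a bound on the number of graphs in a hereditary class. Bonamy et al. (2021) give asymptotically optimal labels for classes with $2^{\Omega(n^2)}$ graphs, and Bonnet et al. (2023) give tight bounds for classes closed under deleting edges. Hatami & Hatami (2022) show that classes with $2^{O(n\log n)}$ graphs can need $n^{1/2-\varepsilon}$ bits. Alon (2022) proves an upper bound $O(n^{1-1/d}\log n)$, with $d$ depending on the class, and asks whether the exponent $1/2$ can be attained. With Lemma 10, the boundary case $m=1$ of Theorem 3 attains this exponent, although we do not optimize the logarithms. Our subject is the case of many relations. There, as Example 1 shows, the number of graphs no longer reflects the completion error, and the term $sq$ in (1) comes into play.

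Several ingredients are borrowed. The symmetry argument in Lemma 2 is the leave-one-out argument of Haussler et al. (1994). Storing each exception at one endpoint, after peeling off objects of low degree, follows the labels for sparse graphs of Kannan et al. (1992). The union bound over all decoders is due to Hatami & Hatami (2022). So is the use of sparse small subgraphs in this context, which they credit to Hambardzumyan et al. (2023). Theorem 4 uses the classical Hellinger affinity argument (see Birgé, 1983). To our knowledge, formula (1), the recursion over object and relation anchors, and the encoding of the index in a tail-blind graph are new.

## 11 CONCLUSIONS

For hereditary classes with triples missing completely at random, a regular bound on the error of any completion method gives a bound on the size of an embedding. In the worst case over classes, formula (1) gives this size up to polylogarithmic factors.

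Three questions remain. Our decoders are not efficient, and it would be useful to know when an efficient completion method gives an efficient encoder and decoder. The hard graphs of Theorem 5 are dense, so the optimal bound under an additional sparsity constraint is open. Finally, we gave objects and relations the same number of bits, and the exact trade-off between separate budgets is unknown.

## REFERENCES

N. Alon. Implicit representation of sparse hereditary families. arXiv:2201.00328, 2022.

Anonymous. Knowledge graph embedding: a probabilistic perspective and generalization bounds. Manuscript, n.d.

S. Badreddine, E. van Krieken, and L. Serafini. On the theoretical limitations of embedding-based link prediction. arXiv:2506.22271, 2025.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 1983.

M. Bonamy, L. Esperet, C. Groenland, and A. Scott. Optimal labelling schemes for adjacency, comparability, and reachability. In *STOC*, 2021.

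É. Bonnet, J. Duron, J. Sylvester, V. Zamaraev, and M. Zhukovskii. Tight bounds on adjacency labels for monotone graph classes. arXiv:2310.20522, 2023.

A. Bordes, N. Usunier, A. García-Durán, J. Weston, and O. Yakhnenko. Translating embeddings for modeling multi-relational data. In *NIPS*, 2013.

M. Galkin, E. Denis, J. Wu, and W. L. Hamilton. NodePiece: compositional and parameter-efficient representations of large knowledge graphs. In *ICLR*, 2022.

L. Hambardzumyan, H. Hatami, and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel J. Math.*, 253, 2023.

H. Hatami and P. Hatami. The implicit graph conjecture is false. In *FOCS*, 2022.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

S. Kannan, M. Naor, and S. Rudich. Implicit representation of graphs. *SIAM J. Discrete Math.*, 5, 1992.

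S. M. Kazemi and D. Poole. SimplE embedding for link prediction in knowledge graphs. In *NeurIPS*, 2018.

J. Lee, M. Hwang, and J. J. Whang. PAC-Bayesian generalization bounds for knowledge graph representation learning. In *ICML*, 2024.

M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

T. Trouillon, C. R. Dance, É. Gaussier, J. Welbl, S. Riedel, and G. Bouchard. Knowledge graph completion via complex tensor factorization. *JMLR*, 18, 2017.

## A STANDARD INEQUALITIES

**Lemma 9** (Chernoff bounds; see Mitzenmacher & Upfal, 2005). *Let $S$ be a sum of independent indicators with mean $\mu$. Then $P[S\le\mu/2]\le e^{-\mu/8}$, and $P[S\ge z]\le2^{-z}$ for $z\ge6\mu$. A uniform string in $\{0,1\}^N$ is within Hamming distance $N/4$ of a given string with probability at most $e^{-N/8}$.*

We also use Pinsker's inequality: the divergence, in nats, between Bernoulli distributions with means $u$ and $v$ is at least $2(u-v)^2$.

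## B PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Let $\mathcal A$ be the completion method, and let $e$ be a cell of a member $\mathcal G$ of size $(i,j)$. Delete each triple of $\mathcal G\setminus e$ independently with probability $\delta$, run $\mathcal A$ on the result, and intersect the output with $e$. The distribution of this random guess depends only on $e$, the object and relation sets, and $\mathcal G\setminus e$. Our rule returns its most likely value, with ties broken in a fixed way.

The input given to $\mathcal A$ is distributed as $\widehat{\mathcal G}$ conditioned on $\widehat{\mathcal G}\cap e=\emptyset$. This event has probability at least $\delta^2$. So the random guess is wrong with probability at most $\delta^{-2}\pi_e$, where $\pi_e$ is the probability that $\mathcal A(\widehat{\mathcal G})$ is wrong somewhere on $e$.

If the rule is wrong, the random guess is wrong with probability at least $1/2$, so $\pi_e\ge\delta^2/2$. Cells are disjoint, and hence $\sum_e\pi_e\le AE(i,j)$. The bound follows. $\square$

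*Proof of Lemma 2.* (a) Any cell in the context has $i'\le i$ and $j'\le j$. If its pair of objects differs from $\{h,t\}$, it contains an object of rank less than $i$. If its relation differs from $r$, that relation has rank less than $j$. This proves the first claim.

To recover $\mathcal G$, process the cells in increasing order of $i+j$. A mistake is read from the list. Any other cell equals its prediction, which depends only on loops and on cells already processed.

(b) Choose both orders independently and uniformly. Fix two object positions and one relation position that define a cell of rank $(i,j)$. Conditioned on the object set and the relation set of its context, this cell is uniform among the $\binom i2j\ge i^2j/4$ cells of the context. The context belongs to $\mathcal C$. By Lemma 1, the cell is a mistake with probability at most

$$8A\delta^{-2}\,\frac{E(i,j)}{i^2j}.$$

Write $\bar E=E(s,q)$. Regularity gives

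$$\frac{E(i,j)}{i^2j}\le\frac{\bar E}{sij}+\frac1i\quad(i<s),\qquad\qquad\frac{E(s,j)}{s^2j}\le\frac{\bar E}{s^2j}.$$

At most $n'$ pairs of objects have smaller rank $i$, for each $i<s$. At most $n'^2$ pairs have smaller rank $s$. Let $N_j$ be the number of relations of rank $j$. Then $\sum_jN_j=m'$. Since $N_j=1$ for $j<q$ and $m'\ge q$, we also have $\sum_jN_j/j\le C(m'/q)\log n$. The expected number of mistakes is therefore at most

$$
CA\sum_jN_j\left[n'\sum_{2\le i<s}\left(\frac{\bar E}{sij}+\frac1i\right)+\frac{n'^2\bar E}{s^2j}\right]
\le CA\log^2n\left[\frac{n'm'\bar E}{sq}+n'm'+\frac{n'^2m'\bar E}{s^2q}\right].
$$

As $n'\ge s$, the first term in the last bracket is at most the third. Some pair of orders does no worse than the expectation. $\square$

## C PROOF OF THEOREM 3

Write $B=B_E(n,m)$. If $B=nm$, every vector stores the name of its object or relation, and each object also stores one bit for each triple of which it is the head. This takes $O(B)$ bits.

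Otherwise let $(s,q)$ attain the inner minimum in (1), and put $\bar E=E(s,q)$. Then

$$\bar E\le B,\qquad sq\le B,\qquad \frac{nm\bar E}{s^2q}\le B.\tag{4}$$

We have $s\ge2$, since $s=1$ would make the last quantity exceed $nm$. Let $L=\lceil\log n\rceil$, and let $\mathcal G\in\mathcal C(n,m)$ have objects $\mathcal O$ and relations $\mathcal R$.

**Levels.** Start with $\mathcal O_0=\mathcal O$. While $n_\ell:=|\mathcal O_\ell|>4Ls$, perform round $\ell$ as follows. Apply Lemma 2(b) to $\mathcal G[\mathcal O_\ell,\mathcal R]$. This gives a list $T_\ell$ of anchor objects, a list $Q_\ell$ of anchor relations and a set $\mathcal M_\ell$ of mistakes. Call an object *heavy* if it occurs in more than $8|\mathcal M_\ell|/n_\ell$ cells of $\mathcal M_\ell$. Let $\mathcal O_{\ell+1}$ consist of the heavy objects together with $T_0\cup\dots\cup T_\ell$. By induction, $\mathcal O_{\ell+1}\subseteq\mathcal O_\ell$.

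A cell has two objects, so at most $n_\ell/4$ objects are heavy. We claim that $n_\ell\le n2^{-\ell}$. If this holds and round $\ell$ is performed, then $\ell<\log n$, so $\ell+1\le L$ and

$$n_{\ell+1}\le n_\ell/4+Ls\le n_\ell/2.$$

This proves the claim, and there are at most $L$ rounds. Call the final set $\mathcal O_*$ the *core*. It has at most $4Ls$ objects and contains every anchor object of every round. An object in $\mathcal O_\ell\setminus\mathcal O_{\ell+1}$ has *level* $\ell$.

**Vectors of objects.** A core object stores its name and a flag. An object of level $\ell$ stores its name, its level, $m$ bits for its loops, and all cells of $\mathcal M_\ell$ in which it occurs, with their contents. Such an object is not heavy. By Lemma 2(b), (3) and (4), the number of these cells is at most

$$CA\log^2n\cdot m\left(1+\frac{n\bar E}{s^2q}\right)\le CAB\log^2n.$$

Each cell takes $O(\log n)$ bits.

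**Vectors of relations.** For a relation $r$, let $P_r=\{r\}\cup\bigcup_\ell Q_\ell$. Enlarge the core and $P_r$, if necessary, to sets $\mathcal O'$ and $\mathcal R'$ with $s\le|\mathcal O'|\le4Ls$ and $q\le|\mathcal R'|\le Lq$.

The vector of $r$ stores its name, all lists $T_\ell$ and $Q_\ell$, the sets $\mathcal O'$ and $\mathcal R'$, and a description of $\mathcal G[\mathcal O',\mathcal R']$. This description is the one in Lemma 2(a), for orders supplied by a separate application of Lemma 2(b). It has at most

$$CA\log^2n\cdot L^2sq\left(1+\frac{L\bar E}{sq}\right)\le CAB\log^5n$$

mistakes and at most $4L^2sq$ loops. The whole vector thus takes $O(AB\log^6n)$ bits. All vectors are encoded in a self-delimiting way and padded to a common length.

**Decoding.** Given the vectors of $h$, $r$ and $t$, let $W=\{h,t\}\cup\bigcup_\ell T_\ell$. We recover $\mathcal G[W,P_r]$, which determines whether $(h,r,t)\in\mathcal G$.

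The triples of $\mathcal G[W,P_r]$ whose objects are all in the core are read from the vector of $r$. The only possible objects of $W$ outside the core are $h$ and $t$, and their vectors supply their loops.

Now go through the rounds in decreasing order. Suppose that all cells with objects in $W\cap\mathcal O_{\ell+1}$ and relation in $P_r$ are known. Process the remaining cells with objects in $W\cap\mathcal O_\ell$ and relation in $P_r$, in increasing order of the sum of their ranks in round $\ell$. These ranks can be computed from the names and the anchor lists.

Each such cell contains an object of level exactly $\ell$, which must be $h$ or $t$. The vector of that object tells us whether the cell is in $\mathcal M_\ell$, and gives its content if it is. Otherwise the content equals the prediction from the cell's context in round $\ell$. This context lies within $W\cap\mathcal O_\ell$ and $P_r$. Its loops are known, and by Lemma 2(a) so are its other cells. This completes the induction.

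The procedure depends only on $n,m,s,q$ and the rule of Lemma 1. On inputs for which it is undefined, let the decoder return $0$. $\square$

## D PROOF OF THEOREM 4

Put $p=1-\delta$ and $\xi=p/(16n^2m)$. For a graph $\mathcal G$, let $Q_{\mathcal G}$ include triples independently, with probability $p$ on $\mathcal G$ and probability $\xi$ elsewhere. Then $P_{\mathbb X}=Q_{\Phi(\mathbb X)}$, and the graph predicted from $\mathbb X$ is $\Phi(\mathbb X)$. There are at most $2^{b(n+m)}$ such graphs, and $\mathcal G^*$ is one of them.

Let $P$ be the distribution of $\widehat{\mathcal G}$. For $S\subseteq\mathcal G^*$ we have $Q_{\mathcal G^*}(S)\ge(1-\xi)^{n^2m}P(S)\ge P(S)/2$. By Markov's inequality, for any graph $\mathcal G$,

$$P\big[Q_{\mathcal G}(\widehat{\mathcal G})\ge Q_{\mathcal G^*}(\widehat{\mathcal G})\big]\le\mathbb E\sqrt{Q_{\mathcal G}(\widehat{\mathcal G})/Q_{\mathcal G^*}(\widehat{\mathcal G})}\le2\sum_S\sqrt{P(S)Q_{\mathcal G}(S)}.$$

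The last sum is a product over triples of factors that are at most $1$. A triple in $\mathcal G\setminus\mathcal G^*$ contributes $\sqrt\delta\le1-p/2$. A triple in $\mathcal G^*\setminus\mathcal G$ contributes at most $\sqrt{p\xi}+\sqrt\delta\le1-p/4$.

By a union bound, the number of errors is at least $z$ with probability at most $\min\{1,\,2^{b(n+m)+1}e^{-pz/4}\}$. Integrating over $z$ proves the theorem. $\square$

## E PROOF OF THEOREM 5

We first give a criterion for completability. Put $\theta=\delta^{1/4}$. For a family $\mathcal F$ of graphs on common sets of objects and relations, let

$$Z(\mathcal F)=\max_{\mathcal G_0}\sum_{\mathcal G\in\mathcal F}\theta^{|\mathcal G\triangle\mathcal G_0|},$$

where $\mathcal G_0$ ranges over all graphs on these sets. Clearly $Z(\mathcal F)\le|\mathcal F|$. Also, $Z$ is monotone and subadditive under unions. It is unchanged by renaming, and by taking the symmetric difference of all members with one fixed graph.

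**Lemma 10.** *If $\mathcal G^*\in\mathcal F$, then returning a smallest member of $\mathcal F$ that contains $\widehat{\mathcal G}$ makes at most $\ln Z(\mathcal F)/\ln(1/\theta)$ errors in expectation.*

*Proof.* Suppose that $\mathcal G$ is returned, and let $z=|\mathcal G\triangle\mathcal G^*|$. Since $|\mathcal G|\le|\mathcal G^*|$, at least $z/2$ triples lie in $\mathcal G^*\setminus\mathcal G$, and all of them were deleted. So $\mathcal G$ is returned with probability at most $\delta^{z/2}=\theta^{2z}$. The number $U$ of errors therefore satisfies $\mathbb E\,\theta^{-U}\le Z(\mathcal F)$. Apply Jensen's inequality. $\square$

Let $\mathcal T$ be the family of tail-blind graphs of size $(s,q)$. For this family, the sum defining $Z$ factorizes over the pairs $(h,r)$. Each factor is $\theta^w+\theta^{s-w}\le1+\theta^{s/2}$ for some $0\le w\le s$. Hence

$$\ln Z(\mathcal T)\le sq\,\theta^{s/2}\le Cq.\tag{5}$$

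Next we choose the positions that will carry random bits. For a size $(s,q)$ we write $v=s+q$.

**Lemma 11.** *Let $n$ exceed an absolute constant, let $m\le n$, and let $1/n\le\rho\le1$. There is a graph $H$ of size $(n,m)$ such that:*

1. *$|H|\ge\rho n^2m/2$.*
2. *Every restriction of size $(s,q)$ has at most $6\rho s^2q+4v\log n$ triples.*
3. *If $\rho\le n^{-\eta}$ for a given $\eta\in(0,1)$, then every restriction with $v\le n^{\eta/6}$ has fewer than $kv$ triples, where $k=\lceil8/\eta\rceil$.*

*Proof.* Include each triple independently with probability $\rho$. By Lemma 9, the first property fails with probability at most $e^{-n/8}$, and the second fails for a given restriction with probability at most $n^{-4v}$. The third fails for a given restriction with probability at most $(v^3\rho)^{kv}\le n^{-4v}$. There are at most $vn^v$ restrictions with a given $v\ge2$. A union bound completes the proof. $\square$

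**The construction.** Let $\rho=B/(nm)$, which lies in $[1/n,1]$ by (3). Fix $H$ as in Lemma 11, so that $|H|\ge nB/2$. Put $b=\lfloor cB\rfloor$ and $J=2^{3b+2}$. Since $B\ge\sqrt n$, we can choose $c\le1/32$ and $n_0$, depending only on $\delta$, such that for $n\ge n_0$

$$J\le\min\{e^{B/16},\ \theta^{-B/4}\}.\tag{6}$$

For $\iota=1,\dots,J$, draw a uniform tail-blind graph $X_\iota$ of size $(n,m)$ and a uniform subset $Y_\iota\subseteq H$, all independently. Set $\mathcal G_\iota=X_\iota\triangle Y_\iota$.

**No short decoder fits all the graphs.** Fix a $b$-bit decoder. It produces at most $2^{b(n+m)}\le2^{nB/16}$ graphs. The set $\mathcal G_\iota\cap H$ is a uniform subset of $H$. By Lemma 9, the probability that one of the decoder's graphs is within distance $|H|/4$ of $\mathcal G_\iota$ is at most

$$2^{nB/16}e^{-nB/16}\le1/2\tag{7}$$

for large $n$. These events are independent for different $\iota$. There are $2^{2^{3b}}$ decoders, and $2^{2^{3b}}2^{-J}\le1/8$. So with probability at least $7/8$, every $b$-bit decoder misses some $\mathcal G_\iota$ by $|H|/4\ge nB/8$. Decoders with fewer bits are special cases.

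**Large restrictions nearly reveal the index.** Fix sets $\mathcal O'$ and $\mathcal R'$ of sizes $s$ and $q$ with $sq\ge B$, and let $t_0$ be the first object of $\mathcal O'$. Define $w_\iota\in\{0,1\}^{\mathcal O'\times\mathcal R'}$ by letting $w_\iota(h,r)$ indicate whether $(h,r,t_0)\in\mathcal G_\iota$. Because of the graphs $X_\iota$, these strings are independent and uniform.

By Lemma 9 and (6), the probability that some Hamming ball of radius $sq/4$ contains $w_\iota$ for at least $64n$ indices is at most

$$2^{sq}\big(Je^{-sq/8}\big)^{64n}\le2^{sq}e^{-4nsq}\le e^{-3n}.$$

There are at most $4^n$ choices of $(\mathcal O',\mathcal R')$. So for large $n$, with probability at least $7/8$, no such ball exists for any of them.

Fix graphs $\mathcal G_1,\dots,\mathcal G_J$ with both properties. Let $\mathcal C$ consist of all their restrictions, renamed in all possible ways. This class is hereditary and has the property required of decoders.

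**The class is completable.** Fix $\mathcal O'$ and $\mathcal R'$ of sizes $s$ and $q$, and let $\mathcal F=\{\mathcal G_\iota[\mathcal O',\mathcal R']:\iota\le J\}$. By (1), at least one of three cases holds.

1. *$E(s,q)\ge B$.* Then $\ln Z(\mathcal F)\le\ln J\le E(s,q)$.

2. *$sq\ge B$.* For any $\mathcal G_0$, fewer than $64n$ indices give a restriction within distance $sq/4$ of $\mathcal G_0$. Indeed, this is already so when we compare only the triples with tail $t_0$. By (6), $Z(\mathcal F)\le64n+J\theta^{sq/4}\le64n+1$.

3. *$nmE(s,q)/(s^2q)\ge B$, that is, $\rho s^2q\le E(s,q)$.* The family $\mathcal F$ is covered by the families $\{X\triangle Y:X\in\mathcal T\}$ with $Y\subseteq H[\mathcal O',\mathcal R']$. By (5) and property 2 of Lemma 11, $\ln Z(\mathcal F)\le6E(s,q)+4v\log n+Cq$.

The members of $\mathcal C$ on given sets of sizes $s$ and $q$ form a union of at most $n^v$ renamed families $\mathcal F$, one for each pair of injections into the original objects and relations. Consequently

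$$\ln Z(\mathcal C(s,q))\le C\big(E(s,q)+v\log n\big).\tag{8}$$

Lemma 10 now proves (a).

**A single class.** For (b), take the union of the classes just constructed over all $n\ge n_0$ and $m\le n$ with $B_E(n,m)\le n^{1-\eta}m$. For these pairs $\rho\le n^{-\eta}$, so we may use property 3 of Lemma 11. Consider the members of the union of size $(s,q)$.

Those coming from a pair with $n\ge v^{6/\eta}$ have the form $X\triangle Y$, with $X\in\mathcal T$ and $|Y|<kv$. By (5), all of them together form a family with $Z\le(v^3+1)^{kv}e^{Cq}$.

There are at most $v^{12/\eta}$ other pairs $(n,m)$. Each satisfies (8) with $\log n\le(6/\eta)\log v$.

By subadditivity, the whole union has $\ln Z=O_\eta(E(s,q)+v\log v)$. Lemma 10 proves (b). $\square$

## F PROOF OF COROLLARY 6

Take a maximal subset of $\mathcal X$ whose points are more than $\gamma/(4K)$ apart. By comparing volumes, it has at most $(1+8KD/\gamma)^d$ points, so they can be named with at most $cB$ bits. Thresholding $\psi$ at $\vartheta$ on these points defines a decoder.

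Moving each vector of an embedding to a nearest such point changes every score by at most $3\gamma/4$. The decoder is therefore correct on every settled triple. Theorem 5 gives the first claim.

For the second claim, let $p=1-\delta$, $\sigma(\vartheta)=p/2$ and $\gamma=\ln(3/2)$. The function $\ln\sigma$ is increasing and $1$-Lipschitz. Thus an unsettled true triple has model probability at most $3p/4$, and an unsettled false triple has model probability at least $p/3$. Under $P$, their probabilities are $p$ and $0$. By Pinsker's inequality, each unsettled triple contributes at least $p^2/8$. Divergences of product distributions add, which proves the claim. $\square$

## G PROOF OF THEOREM 7

Let $E(s,q)=s^{a-1}(s+q)$. This function is nondecreasing and at least $s+q$. It is regular because, for $i\le s$,

$$E(i,q)/i=i^{a-1}+qi^{a-2}\le s^{a-1}+qs^{a-2}+q.$$

Clearly $E(s,q)\le(s+q)^a$. Conversely, a hereditary $A(s+q)^a$-completable class is $8AE$-completable. To see this, split the relations into $\lceil q/s\rceil\le(s+q)/s$ groups of at most $s$ relations, and complete each group separately with at most $A(2s)^a$ expected errors.

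We show below that $\Gamma_a\le B_E\le C\Gamma_a$. Parts (a) and (b) then follow from Theorems 3 and 5(a). In the ranges of part (c), formula (2) gives $C\Gamma_a\le n^{1-\eta}m$ for large $n$ and some $\eta=\eta(a,\kappa)>0$, so Theorem 5(b) applies.

Fix $(s,q)$. Let $\beta$ be the maximum of the three terms in (1), let $g$ be the third term, and put $\mu=\min\{s,q\}\le m$. Then

$$\beta\ge s^a,\qquad\beta\ge s\mu,\qquad nms^{a-2}/\mu\le g\le2nms^{a-2}/\mu.$$

**Lower bound.** For $a\le2$,

$$\beta\ge(s^a)^{1-a/2}(ns^{a-2})^{a/2}=n^{a/2},$$

$$\beta^{3-a}\ge(s\mu)^{2-a}g\ge nm\mu^{1-a}\ge nm^{2-a},$$

$$\beta^{(5-a)/2}\ge(s\mu)^{(3-a)/2}g\ge nm(s/\mu)^{(a-1)/2}\ge nm.$$

For $a\ge2$,

$$\beta\ge nm\mu^{a-3}\ge nm^{a-2},\qquad\beta\ge(s^a)^{1-a/3}(nms^{a-3})^{a/3}=(nm)^{a/3}.$$

Since also $\Gamma_a\le nm$, we get $B_E\ge\Gamma_a$.

**Upper bound.** Write $\Gamma=\Gamma_a(n,m)$. We give real values $1\le q\le s\le n$ with $q\le m$, for which $s^a$, $sq$ and $nms^{a-2}/q$ are all at most $\Gamma$. Rounding $s$ and $q$ up changes these quantities by constant factors.

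- If $a\le2$ and $\Gamma\le m^2$, take $s=q=\sqrt\Gamma$. The third quantity is $nm\Gamma^{(a-3)/2}\le\Gamma$.
- If $a\le2$ and $\Gamma>m^2$, take $q=m$ and $s=\min\{\Gamma/m,\Gamma^{1/a},n\}\ge m$. The third quantity is $ns^{a-2}$. For the three possible values of $s$, it is at most $\Gamma$ because $\Gamma^{3-a}\ge nm^{2-a}$, $\Gamma\ge n^{a/2}$ and $n^{a-1}\le n^{a/2}$, respectively.
- If $a\ge2$, take $s=q=\min\{m,(nm)^{1/3}\}$. Then $sq\le s^a\le(nm)^{a/3}$, and the third quantity equals $\Gamma$. $\square$

## H PROOF OF PROPOSITION 8

For each large $n$ and each $m\le n$, take $H$ from Lemma 11 with $\rho=n^{-\eta}$. Put $B=n^{1-\eta}m$. The estimate (7), applied to the single decoder $\Phi_{n,m}$, gives a subset $\mathcal G_{n,m}\subseteq H$ that this decoder misses by $nB/8$. Let $\mathcal C$ consist of all renamed restrictions of all the graphs $\mathcal G_{n,m}$.

Consider the members of $\mathcal C(s,q)$, and let $v=s+q$. Those coming from $n\ge v^{6/\eta}$ have fewer than $kv$ triples, so there are at most $(v^3+1)^{kv}$ of them. Each of the at most $v^{12/\eta}$ other pairs $(n,m)$ contributes at most $n^v\le v^{6v/\eta}$ members. Thus $\ln|\mathcal C(s,q)|=O_\eta(v\log v)$, and Lemma 10 completes the proof. $\square$
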